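# Approximation and hardness of storage allocation with proportional weights

Claude

*Autonomous unpublished manuscript*

In the storage allocation problem, each request asks for a contiguous part of a space of size K during a prescribed period, and the aim is to accept requests of maximum total weight. We study proportional weights, where the weight of a request is its size times its duration. Let r bound the ratio of the largest size to K. For every fixed ε > 0 we give a polynomial-time algorithm with a performance guarantee of 1 − r − ε. We also prove that, unless P = NP, no polynomial-time algorithm has a guarantee of 1 − cr for any fixed r ∈ (0, 1], where c > 0 is an absolute constant. Under this assumption the unavoidable loss is therefore of order exactly r. The hardness holds even if all numbers are polynomially bounded and every request could be accepted were contiguity not required.

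## 1. Introduction

An instance consists of a capacity K, a time horizon T and n requests. Request i has a period [s_i, t_i) ⊆ [0, T), a size d_i ≤ K and a weight w_i, and all data are integers. The *load* of a set of requests at a given time is the total size of its members present at that time. The weights are *proportional* if w_i = (t_i − s_i)d_i. Throughout, r ∈ (0, 1] is an upper bound on all the ratios d_i/K.

The Bandwidth Allocation Problem (BAP) asks for a set of maximum weight whose load never exceeds K. In the Storage Allocation Problem (SAP), each accepted request must also receive an interval [y_i, y_i + d_i) ⊆ [0, K), with y_i integer, and requests present at the same time must receive disjoint intervals. With proportional weights, the SAP asks us to cover as much as possible of a T × K frame by disjoint rectangles that can slide only vertically.

Chen, Hassin and Tzur (2002) studied the two problems side by side. They obtained guarantees of the form a − br for the BAP with proportional weights, approximated the SAP with bounded sizes, and exhibited a feasible bandwidth allocation that cannot be stored. Their work leads to the question of how good a guarantee of the form a − br can be when contiguity is required.

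The BAP is now known to have a polynomial-time approximation scheme (PTAS). This was shown for proportional weights by Grandoni et al. (2017) and for general weights by Grandoni et al. (2022). Maximizing the packed area also has a PTAS when the rectangles may slide in both directions (Bansal et al., 2009). One might therefore expect a PTAS for the SAP with proportional weights.

For the SAP, Bar-Yehuda et al. (2009) obtained a guarantee of 1/2 − ε, which Mömke and Wiese (2020) improved to 32/63 − ε. If the capacity may be slightly exceeded, the latter authors obtain 2/3 − ε in polynomial time and 1 − ε in quasi-polynomial time. For small r, storing a good BAP solution by the method of Buchsbaum et al. (2004) gives 1 − O(r^{1/7}). These results allow general weights. Hardness of approximation is known for related problems, such as minimizing the number of frames (Kar et al., 2022) and bandwidth allocation with time windows (Armbruster et al., 2025).

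We prove two results for the SAP with proportional weights.

(i) For every fixed ε > 0, a guarantee of 1 − r − ε is attainable in polynomial time (Theorem 1).

(ii) For an absolute constant c > 0 and every fixed r, it is NP-hard to distinguish instances whose requests tile the frame from instances in which less than a fraction 1 − cr of the frame can be covered. This holds even if the load of all requests is exactly K at all times (Theorem 3).

The constant c is very small, and we do not determine its best value. Section 2 collects the tools and Section 3 proves (i). Section 4 derives a suitably ordered form of the satisfiability problem, from which Section 5 obtains (ii).

## 2. Preliminaries

We begin by bounding the cost of removing excess capacity.

**Observation 1.** A storage allocation in capacity K + A, with all sizes at most rK, can be turned in polynomial time into one in capacity K that retains a fraction at least 1 − r − A/K of the weight.

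Indeed, choose A cyclically consecutive units of space, reject all requests that meet them, and close the gap. Request i is rejected for at most d_i + A of the K + A choices. The loss, as a function of the choice, has O(n) breakpoints, so the best choice is easily found.

We use four published results.

**Fact 1** (Gergov, 1999; Buchsbaum et al., 2004). Requests of load at most L can be stored in polynomial time in capacity 3L. If all sizes are at most ε⁷L, where 0 < ε < 1, then capacity (1 + κε)L suffices, for an absolute constant κ.

A *monotone matching* between two ordered sets is the set of pairs (x, ψ(x)) of a strictly increasing partial map ψ. A graph on an ordered vertex set has *width* at most D if its edges, suitably directed, are covered by D monotone matchings. The matchings will always be given with the graph.

**Fact 2** (Bourgain and Yehudayoff, 2013). There is a constant c₀ > 0 such that, for every k, one can construct in time polynomial in k a graph of width O(1) on {1, …, k} in which every set A with |A| ≤ k/2 has at least c₀|A| neighbors outside A.

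The result is usually stated for bipartite graphs and large k. We identify the two sides, delete loops, and use a complete graph for small k. We call these graphs *monotone expanders*. Applying the expansion property to each label class except a largest one gives the following.

**Observation 2.** Suppose the vertices of a monotone expander are labeled and e edges join different labels. Then all but 2e/c₀ vertices carry the most frequent label (ties are broken arbitrarily).

**Fact 3** (the PCP theorem: Arora and Safra, 1998; Arora et al., 1998; in this form, Dinur, 2007). Consider graphs (V, E) of bounded degree, whose vertices are to be labeled from a fixed alphabet subject to a constraint on each edge. For suitable constants, including some γ > 0, it is NP-hard to distinguish satisfiable instances from those in which every labeling violates at least γ|V| constraints.

**Fact 4** (Ben-Sasson et al., 2006; Dinur and Reingold, 2006). For every fixed δ > 0, a Boolean circuit Φ can be converted in polynomial time into a list of tests, each reading O(1) bits of the input z of Φ and of an auxiliary string, with the following properties. If Φ accepts z, then some auxiliary string passes all tests. If z has relative Hamming distance at least δ from every accepted input, then every auxiliary string fails at least half of the tests.

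## 3. The SAP approximation

In this section the weights are proportional, OPT is the optimal value, and 1/ε ≥ 10 is a fixed integer. We first find a nearly optimal solution in capacity (1 + O(ε))K, and then apply Observation 1. Separating large from small requests and storing the latter by Fact 1 are standard steps (Bar-Yehuda et al., 2009; Mömke and Wiese, 2020). Our time windows adapt the hierarchical shifting of Erlebach et al. (2005).

### 3.1. Reduction to strips

For one of the values δ = ε^{8j+1}, 0 ≤ j < 1/ε, the requests with ε⁸δK < d_i ≤ δK contribute at most εOPT to a fixed optimal solution. We try every value of δ and discard these requests.

Divide the space into m = 1/(εδ) strips of height H = K/m. Each remaining request is either *large*, with d_i > H/ε, or *small*, with d_i ≤ ε⁷H. A *placement* of request i is a vector v_i ∈ ℝ^m of the following form:

- If i is small, v_i has the value d_i in one coordinate and zero elsewhere.
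- If i is large, v_i has the value H in ⌊d_i/H⌋ − 1 consecutive coordinates and zero elsewhere.

In both cases

(1 − 2ε)d_i ≤ ‖v_i‖₁ ≤ d_i.  (1)

A *plan* is a set of requests with a placement for each. It has *height* at most H′ if, at every time, the placements of the requests present sum to at most H′ in every coordinate.

**Lemma 1.** *For a suitable δ there is a plan of height at most (1 + ε)H and weight at least (1 − ε)OPT. Conversely, the requests of any plan of height at most (1 + 4ε)H can be stored in polynomial time in capacity (1 + O(ε))K.*

**Proof.** In an optimal solution, a large request covers at least ⌊d_i/H⌋ − 1 whole strips, and we assign it that many of them. We assign each small request to the strip containing its lower edge. A strip assigned to a large request is assigned to nothing else at the same time. The small requests assigned to a strip lie within a height of H + ε⁷H. This proves the first claim.

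In a plan of height at most (1 + 4ε)H, two large requests never use a strip simultaneously. Call a unit time slot *blocked* for a strip if a large request uses the strip during that slot. The small requests of the strip then have load at most 4εH.

Set aside every small request that meets a blocked slot of its strip. If such a request is present at time t, it is also present in the nearest blocked slot on one side of t. Hence the requests set aside have load at most 8εH per strip, or 8εK in total. By Fact 1 they fit into an additional space of size 24εK.

Now enlarge every strip to a height H′ = (1 + O(ε))H, with H′ ≥ H/(1 − 2ε). By Fact 1 we can choose H′ so that the other small requests fit into their strips. By (1), each large request fits into its strips. Finally, round all positions down. This creates no overlap because the sizes are integers. ∎

### 3.2. The DP algorithm for plans

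**Lemma 2.** *If there is a plan of height at most (1 + ε)H and weight W, then a plan of height at most (1 + 4ε)H and weight at least (1 − O(ε))W can be found in polynomial time.*

**Proof.** *Windows.* Put β = 2m/ε² and k = 1/ε. For a ∈ {0, …, k − 1}, define Λ_j = β^{a+jk} for −1 ≤ j ≤ j\*, where j\* is the first index with Λ_{j\*} > βT. A request has *level* j ≥ 0 if

βΛ_{j−1} ≤ t_i − s_i < Λ_j/β.

Each request fails to have a level for only two values of a.

For b ∈ {0, …, β/2 − 1}, put z = b(Λ₀ + … + Λ_{j\*})/β. The *windows* of level j are the half-open intervals between consecutive points of z + Λ_jℤ. Each window of level j ≥ 0 is divided into β^k windows of level j − 1, called its *children*.

Modulo Λ_j we have z ≡ bσ_j, where σ_j = (Λ₀ + … + Λ_j)/β lies between Λ_j/β and 2Λ_j/β. Thus level-j boundaries that arise from different values of b are at least Λ_j/β apart. It follows that a request of level j lies inside a window of level j for all but at most one b. We then say that it *belongs* to that window.

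We try all pairs (a, b) and discard the requests that belong to no window. For some pair, the given plan loses only O(ε)W.

*Admissible plans.* Let v̄_i be v_i with its coordinates rounded down to multiples of εH/n. Given a plan, define x(I) = 0 for windows of level j\*. For a child J of a window I, define

x(J) = x(I) + Σ {v̄_i : i belongs to I and its period contains J}.

Let P = 1 + 4mβ^k/ε. Call the plan *admissible* if every window I of nonnegative level can be cut, at endpoints of requests, into at most P intervals U, each satisfying

x(I) + Σ {v̄_i : i belongs to I and its period meets U} ≤ (1 + 2ε)H  (2)

in every coordinate.

Every plan of height at most (1 + ε)H is admissible. To see this, note that its requests belonging to I have duration at least |I|/β^k, so their norms ‖v_i‖₁ sum to at most 2mHβ^k. Cutting greedily, we obtain at most P intervals such that the requests with an endpoint in the interior of any one interval U have total norm at most εH. All other requests counted in (2), including those counted in x(I), are present throughout U. This gives (2).

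*The dynamic program.* Let f(I, x) be the maximum weight of an admissible choice among the requests belonging to I and its descendants, given x(I) = x. Only O(n(j\* + 1)) windows have such requests, and x takes O(n/ε)^m values.

To compute f(I, x), try all of the polynomially many ways of cutting I. For each, scan the requests belonging to I, either rejecting each or choosing one of its at most m placements. The state of the scan consists of the sums in (2) and the sums defining x(J) for the children J. These are a constant number of coordinates, each with O(n/ε) possible values. Keep the best weight for every state. At the end, add the values f(J, x(J)) and maximize over the states satisfying (2).

We thus find in polynomial time an admissible plan of maximum weight w, and w ≥ (1 − O(ε))W.

*Repair.* The *fringe* of a chosen request is the union of those children of its window that its period meets but does not contain. There are at most two such children, so the fringe has length at most 2(t_i − s_i)/β. Let e(t) be the total size of the chosen requests whose fringe contains t. Because the weights are proportional,

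∫ e(t) dt ≤ 2w/β.  (3)

For a window I, let e_I be the total size of the chosen requests that belong to proper ancestors of I and have I in their fringe. Then e(t) ≥ e_I for all t ∈ I.

Consider the chosen requests that are present at t ∈ I and belong to I or to an ancestor of I. Each is counted either in e_I or in (2) for the interval containing t. Undoing the rounding, their placements sum to at most

(1 + 3ε)H + e_I  (4)

in each coordinate. By (1), the requests counted in (2) have total size at most 4K. Taking I of level 0, we see that the load of the entire plan at time t is at most 4K + e(t).

Reject all requests that belong to windows with e_I > εH. Their periods lie in Z = {t : e(t) > εH}. By (3), their weight is at most

∫_Z (4K + e(t)) dt ≤ (4m/ε + 1)(2w/β) ≤ 5εw.

At any time t, apply (4) to the smallest window to which a surviving request present at t belongs. This shows that the remaining plan has height at most (1 + 4ε)H. ∎

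**Theorem 1.** *For the SAP with proportional weights and any fixed ε > 0, one can find in polynomial time an allocation of weight at least (1 − ε)OPT in capacity (1 + ε)K. Without exceeding the capacity, one can attain a performance guarantee of 1 − r − ε.*

**Proof.** The first statement follows from Lemmas 1 and 2, and the second then follows from Observation 1. In both cases ε is first divided by a suitable constant. ∎

## 4. Ordered formulas

The reduction in Section 5 can connect variables to clauses only through a bounded number of monotone matchings. We therefore need a version of Fact 3 with this structure.

The ingredients are familiar: restrictions of polynomials to lines and proof composition (Arora and Safra, 1998; Arora et al., 1998), and expanders on the copies of a variable (Papadimitriou and Yannakakis, 1991). Lexicographic orders were used to keep graph products monotone by Dvir and Wigderson (2010). Dinur and Meir (2011) moved constraints onto a different prescribed family of graphs by routing.

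A *(k, ℓ)-system* is a graph of degree O(1) whose ordered vertex set V is divided into consecutive *blocks* of k vertices. Parallel edges are allowed. Each vertex is to receive a label of at most ℓ bits. Each vertex and each edge carries a constraint, given by a circuit of size at most ℓ. Edges within a block are *internal* and may be arbitrary. The other edges are *external* and must form a graph of width O(1).

A transformation from a system on V to a system on V′ *preserves the gap* if it has two properties:

- Satisfiable systems remain satisfiable.
- For every η, a labeling of V′ that violates at most η|V′| constraints yields a labeling of V that violates O(η)|V| constraints.

We shall apply only five transformations, so the hidden constants may grow at each step.

### 4.1. Removing the blocks

**Lemma 3.** *Let k ≥ 4. A (k, O(1))-system on V can be transformed, preserving the gap and in time polynomial in the output size, into either of the following:*

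*(a) a (1, (log k)^{O(1)})-system with k^{O(1)}|V| vertices;*

*(b) a (1, O(1))-system with k^{O(k)}|V| vertices.*

**Proof.** We choose integers m, h, d and nonzero vectors u₁, …, u_k ∈ {0, …, h}^m as follows.

- For (a), take h = ⌈log₂ k⌉, m = 1 + ⌈log k/log h⌉ and d = (m − 1)h. The u_i are distinct members of {0, …, h − 1}^{m−1} × {1}.
- For (b), take h = d = 1 and m = k. The u_i are the unit vectors.

Let τ = 4d, and let p be the least prime exceeding both τ and the number of old labels. Regard the old labels as elements of 𝔽_p.

For any a₁, …, a_k ∈ 𝔽_p there is a homogeneous polynomial F of degree d with F(u_i) = a_i for all i. This is immediate in case (b). In case (a), interpolate in the first m − 1 variables and homogenize with the last. For every point x,

the coefficient of t^d in F(x + tu_i) equals a_i.  (5)

We call the coefficient of t^d the *top coefficient*.

Put M = mτh, X = {0, …, M − 1}^m and Y = {0, …, M + τh − 1}^m. Then |Y| ≤ 3|X|. Also |Y| = k^{O(1)} in case (a) and |Y| = k^{O(k)} in case (b).

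Write an old vertex as (B, i), where B is its block and 1 ≤ i ≤ k. Let i₀ = i, and let i₁, i₂, … be the indices of its internal neighbors. The new vertices are the tuples (B, i, t, y) with 1 ≤ t ≤ τ and y ∈ Y, in lexicographic order.

Every new vertex holds a *value* in 𝔽_p. If y ∈ X, it also holds a univariate polynomial g_j of degree at most d for each index i_j. Its vertex constraint requires that the top coefficients be labels satisfying the old constraints on (B, i) and on the internal edges at (B, i). There are four kinds of edges.

1. For fixed (B, y), a monotone expander on the pairs (i, t) requires equal values.
2. For fixed (B, i, x) with x ∈ X, a monotone expander on t requires equal lists of polynomials.
3. For x ∈ X and each j, an edge from (B, i, t, x) to (B, i, t, x + tu_{i_j}) requires that g_j(t) at the first vertex equal the value at the second.
4. For each old external edge from (B, i) to (B′, i′), each t and each x ∈ X, an edge from (B, i, t, x) to (B′, i′, t, x) imposes the old constraint on the top coefficients of the two polynomials g₀.

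The new graph has width O(1). In kinds 1, 2 and 4, an increasing map is applied to consecutive coordinates while the others stay fixed, and this preserves the lexicographic order. In kind 3, for each fixed j, the last coordinate is translated by a vector that depends only on the preceding coordinates, and this also preserves the order. Labels and circuits have size polynomial in d and log p, as required.

Suppose the old system is satisfiable. Encode the labels of each block B by a polynomial F_B as above. Use the values F_B(y) and the polynomials g_j(t) = F_B(x + tu_{i_j}). By (5), all constraints hold.

Conversely, suppose that at most η|V′| constraints are violated. Let F_B(y) now denote the most frequent value in each expander of kind 1, and take the most frequent list in each expander of kind 2. Call a vertex *deviant* if it disagrees with one of these choices or takes part in a violated constraint. Call it *clean* if neither it nor any neighbor is deviant. By Observation 2, only O(η)|V′| vertices are not clean.

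Since |Y| ≤ 3|X|, we can fix x ∈ X for which only O(η)τ|V| of the vertices (B, i, t, x) are not clean. Call (B, i) *good* if more than 3τ/4 of its τ vertices are clean. All but O(η)|V| old vertices are good. Label each good vertex by the top coefficient of g₀ in its most frequent list, and label the others arbitrarily. The constraint on every good vertex then holds.

Any two good vertices are both clean for more than 2d values of t. If they are joined by an external edge, one such t shows that its constraint holds. Suppose instead that they are internal neighbors (B, i) and (B, i_j). For all these t, the polynomial g_j of the first and the polynomial g₀ of the second both take the value F_B(x + tu_{i_j}). The two polynomials are therefore identical, and the constraint on the internal edge holds. Thus only O(η)|V| old constraints are violated. ∎

### 4.2. Shortening the labels

**Lemma 4.** *A (1, ℓ)-system on V can be transformed in polynomial time, preserving the gap, into a (k, O(1))-system with k|V| vertices, where 4 ≤ k ≤ ℓ^{O(1)}.*

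**Proof.** Encode the labels by an explicit binary linear code of length L = O(ℓ) and constant relative distance δ₀ (Justesen, 1972). Let Δ bound the degree.

For each vertex v, introduce an L-bit string z^{v,w} for w = v and for every neighbor w of v. Let the circuit Φ_v check that these strings encode labels satisfying the constraints on v and on its edges. Apply Fact 4 to Φ_v with δ = δ₀/(4Δ + 4). Extend all the lists of tests cyclically to a common length k ≥ 4 that is a multiple of L. The failure fraction guaranteed by Fact 4 is then at least 1/4.

The new vertices are the pairs (v, i) with 1 ≤ i ≤ k, in lexicographic order, with one block for each v. Vertex (v, i) holds a copy of every bit read by the ith test of v, and a copy of bit number i mod L of every string z^{v,w}. Its constraint is that the test is passed.

For each bit, join the vertices holding its copies by an expander that requires the copies to be equal. These edges are internal. For each old edge vw and each i, join (v, i) to (w, i). This edge requires that their copies of bit i mod L of z^{v,w} and z^{w,w} agree, and likewise for z^{w,v} and z^{v,v}. The degree and the external width are O(1), and satisfiability is clearly preserved.

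Suppose that at most η|V′| constraints are violated, and give each bit the most frequent value among its copies. Call a new vertex deviant if it holds a different value for some bit or takes part in a violated constraint. Call v good if fewer than δ₀k/4 vertices of its block are deviant. By Observation 2, all but O(η)|V| old vertices are good.

A good vertex v fails less than a quarter of its tests. Hence each z^{v,w} is at relative distance less than δ₀/4 from the encoding of a label a^{v,w}, and these labels satisfy the constraints at v. If v and w are good neighbors, then z^{v,w} and z^{w,w} are at relative distance less than δ₀/2. The distance of the code now forces a^{v,w} = a^{w,w}. The labels a^{v,v} therefore satisfy all constraints that involve only good vertices. ∎

Call a formula in conjunctive normal form *D-ordered* if it meets three conditions:

- Every variable has exactly one positive occurrence.
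- Every clause is nonempty and contains no variable twice.
- The variables and the clauses are ordered, and the occurrences, viewed as pairs (variable, clause), are partitioned into D given monotone matchings.

**Theorem 2.** *There are constants D and γ ∈ (0, 1) for which the following is NP-hard: given a D-ordered formula with m occurrences, distinguish the case where it is satisfiable from the case where every assignment falsifies at least γm clauses.*

**Proof.** An instance of Fact 3 with ν vertices is a (ν, O(1))-system with a single block. Lemma 3(a) followed by Lemma 4 reduces the block size to (log ν)^{O(1)}. Repeating both steps reduces it to k = (log log ν)^{O(1)}. Since k^{O(k)} is now bounded by a polynomial in ν, Lemma 3(b) produces a (1, O(1))-system in polynomial time. A constant gap is preserved throughout.

Introduce a variable x_{v,a} for each vertex v and label a, and write three kinds of clauses:

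- for each v, the disjunction of all the x_{v,a};
- for each label a forbidden at v, the clause ¬x_{v,a};
- for each directed edge (v, w) and forbidden pair (a, a′), the clause ¬x_{v,a} ∨ ¬x_{w,a′}.

Order the variables and the clauses primarily by v. The *type* of a clause consists of its kind, its labels and, for the third kind, the matching that contains its edge. There are O(1) types. The occurrences at a given position in the clauses of a given type form a monotone matching. Thus the formula is D-ordered for a constant D, and m = O(|V|).

A satisfying labeling gives a satisfying assignment. Conversely, given an assignment, label each v by some a for which x_{v,a} is true, or arbitrarily if there is none. Every violated constraint either yields a false clause of the second or third kind, or involves a vertex whose clause of the first kind is false. Since the degree is bounded, the gap remains constant. ∎

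## 5. The SAP inapproximability

We represent each occurrence in a formula by a long, thin request. It is wedged between tall requests above its left end and tall requests below its right end, so rejecting one thin request can help only a bounded number of others. The thin and the tall requests have areas of the same order. Small requests jammed against large ones were identified as an obstacle to approximation by Mömke and Wiese (2020).

### 5.1. The construction

Take a D-ordered formula with m occurrences, and call its matchings *classes*. List the m_b occurrences of class b in increasing order as e_{b,0}, …, e_{b,m_b−1}. Define

h = 2Dm,  g = h + D,  W_b = gm_b,  M = gm + 1,

Q = (D + 1)M,  H_b = (b + 1)Q,  K = 2Q + Σ_b (2H_b − W_b).

The time horizon has five consecutive parts: an opening phase, one unit slot for each variable in order, a middle period of length m, one unit slot for each clause in order, and a closing phase.

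*Fixtures.* There are two requests of size Q, the *floor* and the *roof*, which last from the opening phase into the closing phase. For each class b there are two *walls* L_b and R_b of size H_b − W_b. Wall L_b starts in the opening phase and ends with the middle period. Wall R_b starts with the middle period and ends in the closing phase.

To define the opening phase, put J = 2D + 1 and consider the list

(λ₀, …, λ_J) = (floor, L₁, C₁, …, L_D, C_D, roof),

where C_b is an auxiliary request of size H_b. The sizes in the list sum to K. The phase has J periods of length m, numbered J − 1, …, 1, 0 in chronological order.

Request λ_j starts with period j − 1 for j ≥ 1, and the floor starts with period 0. The requests C_b end with period 0. For 1 ≤ j < J, an auxiliary request P_j lasts for period j only, and its size is the total size of λ₀, …, λ_j. The load in each period is thus exactly K.

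The closing phase is the same construction with time reversed. It uses new auxiliary requests and the list

(roof, R_D, C′_D, …, R₁, C′₁, floor).

All the requests defined so far are called *fixtures*.

**Lemma 5.** *The fixtures can all be stored in capacity K. Up to reflection, their positions are unique: the first list is stacked from the bottom up, and the second from the top down.*

**Proof.** The stated positions are feasible, with each P_j at the bottom and each of its counterparts in the closing phase at the top.

In any allocation, the roof and P_{J−1} fill the space, so the roof touches one boundary. By the closing phase, the floor also touches a boundary. They are present together, so after a reflection the floor is at the bottom and the roof is at the top.

Put P₀ = λ₀. Since each period is full, the interval of P_j is the disjoint union of the intervals of P_{j−1} and λ_j. By induction, P_j is at the bottom and λ_j lies directly above P_{j−1}. The closing phase is symmetric. ∎

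In these positions, the free space during the middle period consists of D *slits*. Slit b lies between L_b and R_b and has height W_b. In each variable or clause slot, the free space consists of D separate *chambers* of heights H₁, …, H_D. Slit b is the bottom part of chamber b in a variable slot, and the top part of chamber b in a clause slot.

*Wires.* Each occurrence of a variable u in a clause v gives a *wire* of size h, which lasts from the start of slot u to the end of slot v. We identify the wire with the occurrence.

Let n_b(σ) be the number of wires of class b present in slot σ. By monotonicity, these are the first n_b(σ) wires of the class if σ is a variable slot, and the last n_b(σ) if σ is a clause slot.

*Spacers and lids.* These requests last for a single slot σ. We first define numbers μ_b(σ), which are zero unless specified below.

- Suppose σ is a variable with p negative occurrences. Put μ_b(σ) = p for the class of its positive occurrence, and μ_b(σ) = 1 for the class of each negative occurrence. Create p *spacers* of size M + 1 and p of size M.
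- Suppose σ is a clause with p literals. Put μ_b(σ) = 1 for the class of each of its occurrences. Create one spacer of size M + D and p − 1 of size M.

In both cases p ≤ D and there are Σ_b μ_b(σ) spacers. The *excess* of a spacer is its size minus M. For every class b, also create a *lid* of size

H_b − gn_b(σ) − Mμ_b(σ).  (6)

The total excess in a slot is at most D, and at least one wire is present. The load in slot σ is therefore at most K − DΣ_b n_b(σ) + D ≤ K. In the middle period the load is K − Dm. Finally, we add *fillers* of unit size and unit duration until the load is exactly K at all times.

We have K = O(m²) and T = O(m). Every fixture has area at least m³. Every wire, spacer and lid has area at least m².

### 5.2. The analysis

**Lemma 6.** *If the formula is satisfiable, then all requests can be stored.*

**Proof.** Divide slit b into m_b rows of height g, numbered from the bottom starting at 0, and put wire e_{b,j} in row j. Place it at the top of the row if its literal is true, and at the bottom otherwise. This leaves D units of the row free.

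In each slot σ, put lid b and μ_b(σ) spacers into chamber b. Stack them downward from the top in a variable slot, and upward from the bottom in a clause slot. By (6), they enter the rows of the wires present by exactly their total excess, which is at most D. If this excess is positive, the row entered is that of the class-b occurrence of σ.

For a true variable, give one spacer of size M + 1 to each negative occurrence. For a false variable, give all of them to the positive occurrence. In either case only rows of false literals are entered, and they are entered from above. For a clause, give the spacer of size M + D to a true literal, whose row is entered from below. No overlap results, and the fillers occupy the remaining cells. ∎

**Lemma 7.** *Suppose an allocation accepts all fixtures and rejects ρ of the wires, spacers and lids. Then some assignment falsifies at most D²ρ clauses.*

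**Proof.** By Lemma 5 we may assume that the slits and chambers are as described. Call a slot *intact* if all its lids and spacers are accepted.

Consider an intact slot σ. By (6), lid b has size greater than H_b − Q = bQ. It therefore fits in no chamber of smaller index, and in its own chamber it leaves no room for another lid. Downward induction on b shows that every lid is in its own chamber.

The space that lid b leaves is less than (μ_b(σ) + 1)M, so chamber b holds at most μ_b(σ) spacers. Since all spacers are accepted, it holds exactly that many. Let ξ_b(σ) be their total excess.

Call a wire e = (u, v) *sound* if it is accepted and the slots u and v are intact. Such a wire passes through some slit b, which need not be the slit of its own class. Let y be the height of its lower edge above the bottom of that slit.

Every lid and spacer is taller than the slit. Hence those in chamber b lie above the wire in slot u and below it in slot v. By (6),

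g(m_b − n_b(v)) + ξ_b(v) ≤ y ≤ gn_b(u) − ξ_b(u) − h.  (7)

Let j = ⌊y/h⌋. Since g = h + D and Dn_b(u) < h, inequality (7) gives

m_b − n_b(v) ≤ j < n_b(u).

Thus the wire φ(e) = e_{b,j} is present in both slots u and v, and its period contains that of e. The map φ is injective on sound wires, because the lower edges of two wires in one slit are at least h apart. Call a sound wire *regular* if φ(e) = e.

Starting from a sound wire that is not regular, apply φ repeatedly for as long as it is defined. By injectivity we never reach a regular wire, so the periods grow strictly. Two wires of one class never have nested periods. The sequence therefore reaches an unsound wire within D − 1 steps. Again by injectivity, each unsound wire is reached from at most D − 1 others. There are at most Dρ unsound wires, so at most D²ρ wires are not regular.

Set a variable u to true exactly when its slot is intact and ξ_b(u) = 0 for the class b of its positive occurrence. We show that every clause v all of whose wires are regular is satisfied.

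Slot v is intact, and its spacer of size M + D lies in a chamber b that corresponds to one of its occurrences, say e_{b,j} = (u, v). For this occurrence we have n_b(u) = j + 1 and m_b − n_b(v) = j. Since the wire is regular, (7) gives

ξ_b(u) + ξ_b(v) ≤ D.

As ξ_b(v) = D, it follows that ξ_b(u) = 0.

If the occurrence is positive, then u is true. If it is negative, then its chamber in slot u holds a spacer of size M. The other p − 1 negative occurrences of u can hold only p − 1 of the p spacers of size M + 1. At least one of these spacers is therefore in the chamber of the positive occurrence, and u is false. In both cases v is satisfied. ∎

**Theorem 3.** *There is an absolute constant c > 0 such that, for every fixed r ∈ (0, 1], it is NP-hard to distinguish between the following two cases of the SAP with proportional weights and sizes at most rK:*

*(i) all requests can be stored, and OPT = KT;*

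*(ii) OPT < (1 − cr)KT.*

*This holds even if K and T are bounded by polynomials in n and the load of all requests is exactly K at every time in [0, T).*

**Proof.** Apply the construction to a formula from Theorem 2, and denote the resulting capacity by K₀. If the formula is satisfiable, all requests can be stored by Lemma 6.

In the other case, every allocation rejects either a fixture or, by Lemma 7, at least γm/D² wires, spacers and lids. The rejected area is therefore at least γm³/D². Since K₀T = O(m³), this is at least c₁K₀T for an absolute constant c₁ ∈ (0, 1).

Now put k = ⌈1/r⌉, raise the capacity to K = kK₀, and add k − 1 requests of size K₀ that last for the entire horizon. All sizes are at most rK and the load is exactly K. In the satisfiable case, all requests can still be stored.

In the other case, an allocation that rejects one of the new requests loses K₀T. If it accepts them all, we can remove them and close the gaps to obtain an allocation in capacity K₀. Either way the loss is at least c₁K₀T ≥ (c₁/2)rKT. The theorem follows with c = c₁/3. ∎

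Theorems 1 and 3 together give our main result.

**Corollary 1.** *Assume P ≠ NP and fix r ∈ (0, 1]. Let α(r) be the supremum of the guarantees attainable in polynomial time for the SAP with proportional weights and sizes at most rK. Then*

1 − r ≤ α(r) ≤ 1 − cr.

*In particular, there is no PTAS for any fixed r, even on instances in which accepting all requests is a feasible bandwidth allocation.*
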